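# A Sharp Scaling Law for Sampling Quality in Online Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Direct Preference Optimization (DPO) is often trained on pairs selected from $K$ ranked samples of the current policy. We determine what such a selection rule achieves in the long run in the linear alignment model of Kim et al. (2025), when both the mean and the variance are trained by stochastic gradient steps. Solved prompts shrink the shared variance, and this can permanently stop learning on the others. We give a formula for the worst-case fraction of prompts left misaligned, with a matching finite-sample bound that is free of the prompt dimension. For scalar responses, this fraction is $1$ when the best candidate is paired with the worst, and asymptotically $1/(2\log K)$ when it is paired with a random one. For the quadratic reward, the optimal rule rejects the runner-up and leaves about $\pi/K^2$. Our main theorem treats arbitrary concave rewards and prompt sequences. There the optimum over all rank-based rules is $K^{-\alpha_*+o(1)}$, where $\alpha_*=0.567\ldots$ is the root of an explicit equation.

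## 1 Introduction

DPO (Rafailov et al., 2023) trains a policy on pairs of chosen and rejected responses. In online pipelines, the current model writes several candidates, a reward model ranks them, and two of them form the pair (Dong et al., 2024). Which two should be used, and how much does a larger number $K$ of candidates help?

Kim et al. (2025) introduced a Gaussian linear alignment model to study the effect of sampling quality. They computed how best-of-$K$ sampling changes the curvature of the loss and a bound on its gradient in a single step. Their convergence result, however, concerns exact minimization of the population loss under Bradley–Terry labels, and it gives the same iterates for every sampler with full support. The long-run effect of the sampler on gradient training was left open. Appendix A discusses other related work.

**Contribution.** We analyze the full stochastic trajectory when pairs are labeled by rank. The sampler turns out to determine which policy is reached.

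- We express the worst-case fraction of permanently misaligned prompts through two moments of the selection rule (Theorem 1). A related coverage guarantee holds for every architecture of the mean (Proposition 1).
- For the quadratic reward, we evaluate this fraction for every rule and identify an optimal rule, for every $K$ and every response dimension (Theorem 2).
- For concave rewards, we find the optimal exponent in $K$. We construct rules that approach it and prove a matching lower bound over all rank-based rules (Theorem 3).

The table gives the worst-case misaligned fraction for scalar responses when the best candidate is chosen.

| Rejected response | Quadratic reward | All concave rewards |
|---|---|---|
| Worst candidate | $1$ | $1$ |
| Random candidate | $\sim 1/(2\log K)$ | $\sim 1/(2\log K)$ |
| Runner-up | $\sim \pi/K^2$ | bounded away from $0$ |
| Optimum over all rules | $\sim \pi/K^2$ | $K^{-0.567\ldots+o(1)}$ |

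### 1.1 Preliminaries

**Model.** Prompts are vectors $x\in\mathbb R^d$ with $\|x\|\le1$, and the policy is $\pi_\theta(\cdot|x)=\mathcal N(Wx,\sigma^2I_k)$. The reward in round $t$ is $h_t(y-W^*x_t)$, where $h_t$ belongs to one of two classes $\mathcal C$:

- $\mathcal C_{\rm rad}$: strictly decreasing functions of $\|y\|$, for any $k\geq 1$. All of them rank responses as $-\|y\|^2$ does.
- $\mathcal C_{\rm con}$: concave functions on $\mathbb R$ with unique maximizer $0$, for $k=1$.

Kim et al. (2025) take $k=1$ and $h_t(y)=-y^2$. An *instance* consists of $d,W^*,W_0,\sigma_0$ and a sequence $(x_t,h_t)$, which may depend on the past.

**Selection Rules.** In each round we draw $K\ge2$ independent candidates and rank them by reward, with rank $1$ the best. A *rule* $\rho$ is a distribution over rank pairs $(i,j)$ with $i\le j$ and $\mathbb P(i<j)>0$. The pair is drawn independently of the ranked list. The candidate of rank $i$ becomes the chosen response $y_w$, and that of rank $j$ becomes the rejected response $y_l$.

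The *best–worst* rule is $(1,K)$ and the *runner-up* rule is $(1,2)$. The *best–random* rule takes $i=1$ and $j$ uniform on $\{1,\dots,K\}$. Rejecting a fresh sample instead, as in best-of-$K$ sampling, gives the same marginals and the same results below.

**Online DPO.** The loss of a pair is $\log(1+e^{-(f_\theta(y_w)-f_\theta(y_l))})$, where $f_\theta=\beta\log(\pi_\theta/\pi_{\rm ref})$. With the current policy as reference, its negative gradient is $\frac\beta2[\nabla\log\pi_\theta(y_w|x)-\nabla\log\pi_\theta(y_l|x)]$. Write $z=(y-W_tx_t)/\sigma_t$. One gradient step, with $W$ measured in units of $\sigma_t$, is

$$
W_{t+1}=W_t+\eta\,\sigma_t(z_w-z_l)x_t^\top,\qquad
\log\sigma_{t+1}^2=\log\sigma_t^2+\lambda\eta\,(\|z_w\|^2-\|z_l\|^2). \tag{1}
$$

The ratio $\lambda>0$ of the two step sizes is arbitrary and fixed. For isotropic prompts, the natural gradient step has this form.

**Misalignment.** Let $Y_t\sim\pi_{\theta_t}(\cdot|x_t)$. The *misalignment level* of a rule is

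$$
\mathsf M_{\mathcal C}(\rho)=\limsup_{\eta\to0}\ \sup_{\text{instances},\ \varepsilon>0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb P\big(\|Y_t-W^*x_t\|>\varepsilon\big).
$$

Unless stated otherwise, positive constants $c,C,\eta_0$ depend only on $K,k,\lambda,\rho$ and $\mathcal C$.

## 2 Properties of Online DPO

### 2.1 A Formula for the Misalignment Level

Let $a_t=(W^*-W_t)x_t/\sigma_t$ be the standardized target. Both reward classes are closed under dilation of the argument, so a round ranks standard normal vectors $z$ by $h(z-a_t)$ for some $h\in\mathcal C$. For the ranking by $h(z-a)$, define

$$
m(h,a)=\mathbb E[z_w-z_l],\qquad v(h,a)=\mathbb E\big[\|z_w\|^2-\|z_l\|^2\big].
$$

Let $A=\sup_{h\in\mathcal C,\,a}\,(-v(h,a))>0$. This is the strongest pressure that a prompt can exert to shrink the variance. Let $B$ be the value of $v$ when candidates are ranked by a linear function. This is the pressure from a distant target to enlarge the variance. Put

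$$
p_{\mathcal C}(\rho)=\frac{A}{A+\max(B,0)}.
$$

We call a rule *stable* on $\mathcal C$ if there are $\kappa,c>0$ such that

$$
2a^\top m(h,a)-\kappa\,v(h,a)\ge c\,(1+\|a\|)\qquad\text{for all }h\in\mathcal C,\ a\in\mathbb R^k. \tag{2}
$$

For $\kappa=1$, the left side is $\mathbb E\|z_l-a\|^2-\mathbb E\|z_w-a\|^2$. We will verify (2) wherever it is used.

**Theorem 1.** *Fix a class $\mathcal C$ and a rule $\rho$, and let $p=p_{\mathcal C}(\rho)$.*

*(i) We have $\mathsf M_{\mathcal C}(\rho)\ge p$. More precisely, let $0<p'<p$ and allow constants to depend on $p'$. For all $\eta\le\eta_0$ and $\sigma_0>0$, there is an instance with $d=2$ and $\|W_0-W^*\|_F=2$ in which the prompt $e_2$ arrives with probability at least $p'$ in each round, and*

$$
\mathbb P\big(\sigma_t\to0,\ \text{and }\|(W_t-W^*)e_2\|\ge1\text{ for all }t\big)\ge1-C\sigma_0 .
$$

*For $\mathcal C_{\rm rad}$, this instance has the quadratic reward and i.i.d. prompts in $\{e_1,e_2\}$.*

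*(ii) If $\rho$ is stable, then $\mathsf M_{\mathcal C}(\rho)=p$. For $\eta\le\eta_0$ and every instance, with $\Delta=\|W_0-W^*\|_F$,*

$$
\frac1T\sum_{t<T}\mathbb P\big(\|Y_t-W^*x_t\|>\varepsilon\big)\le p+\frac{C(\Delta+\sigma_0)}{\varepsilon\sqrt{\eta T}}+\frac{C\log(2+\Delta/\sigma_0)}{\eta T}.
$$

*(iii) If $\rho$ is stable, $\eta\le\eta_0$, and the prompts are i.i.d., then almost surely $\sigma_t\to0$ and $W_t$ converges to a limit with $\mathbb P_x(W_\infty x\ne W^*x)\le p$.*

Two consequences follow.

- **Interference Between Prompts.** In the radial instance of (i), the prompts are orthogonal, the target is realizable, and the labels are exact. Learning on one prompt is stopped by the other through the shared variance alone.
- **Full Alignment.** In (iii), the kernel of $W_\infty-W^*$ has prompt probability at least $1-p$. If every proper subspace has probability below $1-p$, then $W_\infty=W^*$ from every reference policy. For Gaussian prompts scaled to the unit sphere, stability and $B>0$ suffice.

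### 2.2 Coverage-based Properties and Implications

The variance update by itself keeps the optimal response within reach on all but a controlled fraction of rounds. This requires neither linearity nor realizability.

**Proposition 1.** *Replace $W_tx_t$ and $W^*x_t$ by arbitrary vectors $\hat y_t$ and $y_t^*$, fixed before the candidates are drawn, and keep the variance update in (1). If $B>0$, then for all $R>0$,*

$$
\frac1T\sum_{t<T}\mathbb P\big(\|y_t^*-\hat y_t\|>R\sigma_t\big)\le p_{\mathcal C}(\rho)+\frac CR+\frac{\mathbb E\log(\sigma_T^2/\sigma_0^2)}{(A+B)\lambda\eta T}.
$$

For example, $\hat y_t$ may be the output of a neural network, and $y_t^*$ may differ between annotators.

## 3 Optimal Generating Distributions

### 3.1 Quadratic Rewards

**Theorem 2.** *On $\mathcal C_{\rm rad}$, every rule is stable, and the supremum defining $A$ is attained at $a=0$. Moreover:*

*(i) The best–worst rule has $\mathsf M=1$ for every $K$.*

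*(ii) The best–random rule has $A=k-\mathbb E\min_{n\le K}\|z_n\|^2$ and $B=\mathbb E(\max_{n\le K}Z_n)^2-1$, where $z_n\sim\mathcal N(0,I_k)$ and $Z_n\sim\mathcal N(0,1)$ are independent. Hence $\mathsf M\sim k/(2\log K)$ as $K\to\infty$.*

*(iii) For every $K$ and $k$, the runner-up rule minimizes $\mathsf M$ over all rules. As $K\to\infty$, it satisfies*

$$
\mathsf M\sim\tfrac2k\,\Gamma(1+\tfrac k2)^{2/k}\,\Gamma(1+\tfrac2k)\,K^{-2/k},
$$

*which equals $\pi/K^2$ for $k=1$.*

For $k=1$ and $K=16$, these three levels are $100\%$, about $29\%$, and about $1.3\%$. The chosen response is the same in all three rules.

One-step criteria can therefore mislead. For a distant scalar target, the best–worst pair maximizes $|z_w-z_l|$, and with it both the size of the gradient in $W$ and the curvature. It nevertheless has the worst possible level.

### 3.2 Concave Rewards

The runner-up rule relies on the symmetry of the reward. Suppose the target lies in the upper tail of the policy, and falling short of it costs far more than overshooting. We call such a reward a *cliff*. The runner-up is then typically farther out than the best candidate, so rejecting it shrinks the variance.

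**Proposition 2.** *On $\mathcal C_{\rm con}$, the best–worst and best–random rules have the levels given by Theorem 2 for $k=1$. The runner-up rule has $\liminf_{K\to\infty}\mathsf M>0$.*

Rejecting a poor candidate protects against cliffs, but it shrinks the variance on solved prompts. Since a cliff can lie at any depth in the tail, we spread the rejected rank over all scales.

**The Power Rule.** Fix $\alpha\in(0,1)$ and an integer $J\le K$, and let $L=\lfloor K/J\rfloor$.

1. Draw $M\in\{1,\dots,L\}$ with $\mathbb P(M=n)\propto\frac1n\binom{n-1+\alpha}{n-1}\asymp n^{\alpha-1}$.
2. Choose the best of all $K$ candidates.
3. Reject the best of the first $M$ candidates.

By exchangeability, the rejected rank is independent of the ranked list, so this is a rule in our sense. Now define

$$
\Lambda(\alpha)=\sum_{n\ge1}\frac{\alpha}{n(n-\alpha)}-\frac1\alpha .
$$

This function increases from $-\infty$ to $\infty$ on $(0,1)$. Let $\alpha_*=0.567\ldots$ be its zero.

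**Theorem 3 (Optimal scaling law).** *As $K\to\infty$,*

$$
\inf_\rho\ \mathsf M_{\mathcal C_{\rm con}}(\rho)=K^{-\alpha_*+o(1)} .
$$

*Specifically, with constants depending only on $\alpha$:*

*(i) For $0<\alpha<\alpha_*$, there is a $J$ such that, for all large $K$, the power rule is stable and has $\mathsf M\le CK^{-\alpha}$.*

*(ii) For $\alpha_*<\alpha<1$, every rule on $K$ candidates has $\mathsf M\ge cK^{-\alpha}$.*

To guarantee a misaligned fraction of at most $p$, best–random sampling needs $K=e^{(1+o(1))/(2p)}$ candidates. Changing only the rejected response reduces this to $K=p^{-1.76\ldots+o(1)}$, and no rule has a better exponent.

## 4 Conclusion

In the linear alignment model, the selection rule determines the fraction of prompts on which online DPO can fail permanently. We found the optimum exactly for quadratic rewards, and its exponent for concave rewards.

The results concern update (1), with a learned shared variance and labels given by rank. They do not cover Bradley–Terry relabeling, a hand-scheduled variance, or rules that read reward values or likelihoods. Theorem 3(ii) and the runner-up bound in Proposition 2 use adaptively chosen prompts. For i.i.d. prompts and concave rewards, our results place the optimal exponent in $[\alpha_*,2]$, and its value remains open.

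# Appendix

## A Related Work

**Data Quality in Alignment.** Pan et al. (2025) find that the quality of the chosen response dominates in DPO. Xiao et al. (2025) observe that best–worst pairs can deteriorate as the number of samples grows. Pukdee et al. (2026) characterize the rewards learned from best-of-$N$ data, including best–worst pairs, and Han et al. (2026) study the design of comparison pairs. Gopalan et al. (2025) show that misspecified DPO is sensitive to the pair distribution. These analyses mainly concern what is learned from a given data distribution. Ours concerns the feedback between the rule and the policy that generates the data.

**Online DPO and Coverage.** Shi et al. (2025) show that samplers change the convergence rate of tabular DPO. J. Kim et al. (2026) prove that on-policy DPO improves coverage when batches are large enough. Chen et al. (2026) establish oscillation and entropy collapse for a single prompt, and Huang et al. (2026) study coverage collapse in post-training. To our knowledge, the fraction of prompts lost under a rank-based rule has not been determined before, nor has its optimum over rules.

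**Origins of the Techniques.** Update (1) is a contextual natural evolution strategy (Wierstra et al., 2014). The requirement that the variance grow on linear functions, which is our $B>0$, appears in Akimoto et al. (2012). The ratio $A/(A+B)$ has the form of a breakdown point for an M-estimator of scale (Huber, 1981). The telescoping argument for Proposition 1 is the one used in adaptive conformal inference (Gibbs and Candès, 2021). The number $-\alpha_*$ solves the digamma equation $\psi(s)=\psi(1)$, which also arises for random trees (Aldous and Janson, 2024).

## B Technical Lemmas

The lemmas are proved in Appendix C.3. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Put $g(\xi)=(\bar\Phi^{-1}(\xi))^2$, and let $H_0$ be the quantile function of $\chi^2_k$.

The *quantile* of a candidate is the probability that a fresh sample outranks it. Ties have probability zero in both reward classes, so the quantiles of the ranked candidates are uniform order statistics $U_1<\dots<U_K$. Set

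$$
b_n(u)=\binom Kn u^n(1-u)^{K-n}=\mathbb P(U_n\le u<U_{n+1}),\qquad c_n=\mathbb P(i\le n<j).
$$

The density of $U_n$ is $nb_n(u)/u$. Let $H$ be continuously differentiable on $(0,1)$, and suppose that $H$ is monotone or $\int u(1-u)|H'|<\infty$. Then Fubini's theorem gives

$$
\mathbb E[H(U_j)-H(U_i)]=\sum_{n=1}^{K-1}c_n\int_0^1b_nH' .\tag{3}
$$

In particular, $B=\mathbb E[g(U_i)-g(U_j)]=\sum_nc_n\int b_n\,(-g')$.

**Lemma 1 (Distant targets).** *There are $m_\infty,C_1>0$ such that, for all $h\in\mathcal C$ and $a\neq0$,*

$$
|v(h,a)-B|+\big\|m(h,a)-m_\infty a/\|a\|\big\|\le C_1/\|a\| .
$$

*Hence a rule is stable if, for some $\kappa>0$, the left side of (2) has a positive lower bound on each bounded set of $a$, uniformly in $h$.*

**Lemma 2 (Radial rewards).** *On $\mathcal C_{\rm rad}$, the functions $m$ and $v$ depend only on $a$ and are continuous. We have $a^\top m(a)>0$ for $a\ne0$, and $v(a)\ge v(0)$ for all $a$. Every rule is stable.*

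**Lemma 3 (Quantile functions).** *We have $g(u)=g(1-u)$, and $-ug'(u)$ decreases from $2$ to $0$ on $(0,\frac12]$. The function $uH_0'(u)$ is positive and increasing, and $uH_0'(u)\sim\frac4k(\Gamma(1+\frac k2)u)^{2/k}$ as $u\to0$.*

**Lemma 4 (Stability for concave rewards).** *The best–random rule is stable on $\mathcal C_{\rm con}$. So is the power rule, provided $J$ exceeds an absolute constant.*

## C Proofs

### C.1 Proofs Related to Section 2

Write $m_t,v_t$ for the values of $m,v$ in round $t$. By (1),

$$
\lambda\eta\sum_{t<T}\mathbb Ev_t=\mathbb E\log(\sigma_T^2/\sigma_0^2).\tag{4}
$$

The sum of the squared norms of the $K$ standardized candidates has a finite exponential moment. So for small $\eta$, conditionally on the past and on $(x_t,h_t)$,

$$
\begin{aligned}
\mathbb E\|W_{t+1}-W^*\|_F^2&\le\|W_t-W^*\|_F^2-2\eta\sigma_t^2\,a_t^\top m_t+C\eta^2\sigma_t^2,\\
\mathbb E\sigma_{t+1}^2&\le\sigma_t^2\,(1+\lambda\eta v_t+C\eta^2).
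\end{aligned}\tag{5}
$$

#### Proof of Proposition 1

Here $a_t=(y_t^*-\hat y_t)/\sigma_t$. The definition of $A$ and Lemma 1 give, for every $R>0$,

$$
v_t\ge-A+(A+B)\mathbf 1\{\|a_t\|>R\}-C_1/R.\tag{6}
$$

Take expectations, sum over $t$, and apply (4). ∎

#### Proof of Theorem 1

**Part (i).** Since $p'<p$, we have $p'B-(1-p')A<0$. Choose $(h^\circ,a^\circ)$ and $R\ge\max(1,\|a^\circ\|)$ such that

$$
p'(B+C_1/R)+(1-p')\,v(h^\circ,a^\circ)<0.\tag{7}
$$

For $\mathcal C_{\rm rad}$, Lemma 2 allows $a^\circ=0$.

Take $W_0=0$, $W^*e_1=0$ and $\|W^*e_2\|=2$. Each round is independently *hard* with probability $p'$, and *easy* otherwise. A hard round has prompt $e_2$ and the quadratic reward. Let $\tau$ be the first time at which $\|W_t\|_F>1$ or $\sigma_t>1/R$. Before $\tau$, hard rounds have $\|a_t\|\ge R$, and hence $v_t\le B+C_1/R$.

We now specify the easy rounds, together with a process $Q_t\ge c\sigma_t^2$ that satisfies $Q_0\le C\sigma_0^2$ and

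$$
\mathbb E[Q_{t+1}\mid\text{past}]\le Q_t-c\eta\sigma_t\sqrt{Q_t}\qquad(t<\tau).\tag{8}
$$

*Concave class.* Before $\tau$, we have $\|W^*-W_t\|\ge1\ge|a^\circ|\sigma_t$. So there is a unit prompt $x$ with $(W^*-W_t)x=a^\circ\sigma_t$. An easy round uses this prompt and the reward $h^\circ(\cdot/\sigma_t)$. After $\tau$, it uses $e_1$. For small $\eta$, (5) and (7) give (8) with $Q_t=\sigma_t^2$.

*Radial class.* An easy round uses $e_1$ and the quadratic reward. Let $Q_t=\|W_te_1\|^2+\kappa\sigma_t^2/\lambda$ and $a=-W_te_1/\sigma_t$. Only easy rounds change $W_te_1$. By (5), the drift of $Q_t$ is at most

$$
-\eta\sigma_t^2\Big[2(1-p')\,a^\top m(a)-\kappa\big\{(1-p')v(a)+p'(B+C_1/R)\big\}-C\eta\Big].
$$

The term in braces is bounded, and by (7) it is below a negative constant near $a=0$. Away from $0$, Lemmas 1 and 2 give $a^\top m(a)\ge c(1+\|a\|)$. Taking first $\kappa$ and then $\eta$ small makes the square bracket at least $c(1+\|a\|)$ for all $a$. Since $\sqrt{Q_t}\le C\sigma_t(1+\|a\|)$, this proves (8).

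In both cases, (8) and concavity of the square root show that $\sqrt{Q_t}$ has drift at most $-c\eta\sigma_t/2$ before $\tau$. Therefore

$$
\mathbb E\sum_{t<\tau}\|W_{t+1}-W_t\|_F\le C\eta\,\mathbb E\sum_{t<\tau}\sigma_t\le C\sigma_0 .
$$

Markov's inequality, and the maximal inequality for the nonnegative supermartingale $\sqrt{Q_{t\wedge\tau}}$, give $\mathbb P(\tau<\infty)\le C\sigma_0$. On $\{\tau=\infty\}$, we have $\sigma_t\to0$ almost surely, and the error at $e_2$ stays at least $1$. Taking $\varepsilon=1/2$ and letting $\sigma_0\to0$ shows $\mathsf M\ge p'$. Finally, let $p'\uparrow p$.

**Part (ii).** Take $\kappa$ from (2) and set $V_t=\|W_t-W^*\|_F^2+\kappa\sigma_t^2/\lambda$. By (2) and (5), its drift is at most $-c\eta\sigma_t^2(1+\|a_t\|)$ for small $\eta$. Hence

$$
\mathbb E\sum_{t\ge0}\sigma_t^2(1+\|a_t\|)\le\frac{CV_0}\eta,\qquad \mathbb E\sigma_T^2\le CV_0.\tag{9}
$$

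If $B\le0$, then $p=1$ and the bound is trivial. Otherwise, (6) with $R=\varepsilon/(2\sigma_t)$ reads

$$
(A+B)\,\mathbf 1\{\|(W_t-W^*)x_t\|>\varepsilon/2\}\le A+v_t+2C_1\sigma_t/\varepsilon.\tag{10}
$$

By (4), (9) and Jensen's inequality, $\sum_{t<T}\mathbb Ev_t\le C\eta^{-1}\log(2+\Delta/\sigma_0)$. By (9) and Cauchy–Schwarz, $\sum_{t<T}\mathbb E\sigma_t\le C\sqrt{TV_0/\eta}$. Also, $\mathbb P(\|Y_t-W_tx_t\|>\varepsilon/2)\le2\sqrt k\,\mathbb E\sigma_t/\varepsilon$. Averaging (10) now proves the finite-sample bound. Together with (i), it gives $\mathsf M=p$.

**Part (iii).** Restrict to the span of the prompt distribution, since $W_t$ does not change on its orthogonal complement. Then $N(W)=\mathbb E_x\|Wx\|$ is a norm. By (9), almost surely $\sigma_t\to0$ and $\sum_t\sigma_tN(W_t-W^*)<\infty$.

The nonnegative supermartingale $V_t$ converges, so $\|W_t-W^*\|_F$ converges. If its limit is zero, then $W_t\to W^*$. Otherwise $\sum_t\sigma_t<\infty$. In that case the conditional means of $\|W_{t+1}-W_t\|_F$ are summable, so $W_t$ again converges almost surely.

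It remains to bound the misaligned mass when $B>0$. Let $\bar v_t$ be the conditional mean of $v_t$ before $x_t$ is drawn. The increments of $\log\sigma_t^2$ have bounded second moments, and $\sigma_t\to0$. The martingale strong law therefore gives $\limsup_TT^{-1}\sum_{t<T}\bar v_t\le0$. Average (10) over $x_t$ and over $t$, and apply Fatou's lemma:

$$
(A+B)\,\mathbb P_x\big(\|(W_\infty-W^*)x\|>\varepsilon/2\big)\le A.
$$

Letting $\varepsilon\downarrow0$ finishes the proof. ∎

### C.2 Proofs Related to Section 3

#### Proof of Theorem 2

The first sentence of the theorem is Lemma 2, so $\mathsf M=p$ by Theorem 1. Part (i) holds because $B=0$ by symmetry. In part (ii), the rejected response is standard normal, which gives the two formulas. Then $A\to k$, and $B\sim2\log K$ by the standard asymptotics of Gaussian maxima.

For (iii), identity (3) gives $A=\sum_nc_nA_n$ and $B=\sum_nc_nB_n$, where

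$$
A_n=\int b_nH_0',\qquad B_n=\int b_n\,(-g').
$$

The runner-up rule has $(A,B)=(A_1,B_1)$. The function $-g'$ is antisymmetric about $1/2$ and positive to the left of it, where $b_1(u)\ge b_1(1-u)$. Hence $\vartheta=B_1/A_1\ge0$.

Let $\phi=-g'-\vartheta H_0'$, so that $\int b_1\phi=0$. By Lemma 3, $u\phi(u)$ decreases on $(0,\frac12]$, is positive near $0$, and is nonpositive on $[\frac12,1)$. So $\phi$ changes sign once, from positive to negative, at some $u_0$. Since $b_n/b_1$ is nondecreasing,

$$
B_n-\vartheta A_n=\int b_n\phi\le\frac{b_n(u_0)}{b_1(u_0)}\int b_1\phi=0 .
$$

Thus every rule has $B\le\vartheta A$, and so $p\ge1/(1+\vartheta)$. The runner-up rule attains equality.

Finally, $B_1=\mathbb E[-U_1g'(U_1)]$ and $A_1=\mathbb E[U_1H_0'(U_1)]$. Values of $U_1$ outside any neighborhood of $0$ contribute exponentially little in $K$. By Lemma 3, $B_1\to2$ and $A_1\sim\frac4k\Gamma(1+\frac k2)^{2/k}\,\mathbb EU_1^{2/k}$. Since $\mathbb EU_1^{2/k}\sim\Gamma(1+\frac2k)K^{-2/k}$, the claim follows. ∎

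#### Proof of Theorem 3(ii)

Constants in this proof depend only on $\alpha$. We use the tail coordinate $\xi=\bar\Phi(z)$. It is uniform on $(0,1)$, and $z^2=g(\xi)$. The target has coordinate $q=\bar\Phi(a)$.

Consider the concave rewards $h(y)=\min(-y,Ny)$ as $N\to\infty$. In the limiting cliff ranking, all candidates above $a$ come first, and each side is ordered by distance from $a$. The candidate with quantile $u$ then has tail coordinate

$$
\xi_q(u)=\begin{cases}q-u,&u<q,\\ u,&u>q.\end{cases}
$$

By dominated convergence,

$$
\mathbb E\big[g(\xi_q(U_j))-g(\xi_q(U_i))\big]\le A\qquad\text{for all }q\in(0,1).\tag{11}
$$

The quadratic reward with $a=0$ also gives $\mathbb E[H_0(U_j)-H_0(U_i)]\le A$. We combine these inequalities with weights that do not depend on the rule. Define

$$
G(u)=\int_0^1q^{\alpha-1}g(\xi_q(u))\,dq=\frac{u^\alpha}\alpha g(u)+\int_0^{1-u}(u+\xi)^{\alpha-1}g(\xi)\,d\xi .
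$$

By (11), $\mathbb E[G(U_j)-G(U_i)]\le A/\alpha$. Differentiate $G$, using $g(1-u)=g(u)$ and $(1-\alpha)\int_0^{1-u}(u+\xi)^{\alpha-2}d\xi=u^{\alpha-1}-1$. This gives

$$
G'(u)=\frac{u^\alpha}\alpha g'(u)+(1-\alpha)\int_0^{1-u}(u+\xi)^{\alpha-2}\big(g(u)-g(\xi)\big)\,d\xi.\tag{12}
$$

Let $u\to0$ and substitute $\xi=us$. By Lemma 3, $g(u)-g(us)\to2\log s$, and $|g(u)-g(us)|\le2|\log s|$ when $us\le\frac12$. The range $\xi>\frac12$ contributes $O(1+g(u))=o(u^{\alpha-1})$. Dominated convergence yields

$$
u^{1-\alpha}G'(u)\to-\frac2\alpha+2(1-\alpha)\int_0^\infty(1+s)^{\alpha-2}\log s\,ds=2\Lambda(\alpha).
$$

For the last equality, substitute $y=1/(1+s)$ and expand $\log(1-y)$:

$$
(1-\alpha)\int_0^1y^{-\alpha}\log\frac{1-y}y\,dy=\frac1{1-\alpha}-\sum_{n\ge1}\Big(\frac1n-\frac1{n+1-\alpha}\Big)=\sum_{n\ge1}\frac{\alpha}{n(n-\alpha)}.
$$

Since $\Lambda(\alpha)>0$, we have $G'(u)\ge cu^{\alpha-1}$ on some interval $(0,u_0]$. On $[u_0,1)$, formula (12) gives $G'\ge-C$, because $g'$ is bounded below there, $g\ge0$, and $\int g=1$. On the same interval, $H_0'\ge c$ by Lemma 3. So for a large enough constant $C$,

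$$
G'(u)+CH_0'(u)\ge c\,u^{\alpha-1}\qquad\text{on }(0,1).
$$

Integrate from $U_i$ to $U_j$ and take expectations. By (3),

$$
A\ge c\sum_nc_n\int_0^1b_n(u)u^{\alpha-1}du=c\sum_n\frac{c_n}n\,\mathbb EU_n^\alpha\ge cK^{-\alpha}\sum_n\frac{c_n}n ,
$$

where the last step uses $U_n\ge U_1$ and $\mathbb P(U_1\ge\frac1{2K})\ge\frac12$. On the other hand, $-g'(u)\le2/u$ gives $B\le2\sum_nc_n/n$. Hence $A\ge cK^{-\alpha}\max(B,0)$, and Theorem 1(i) completes the proof. ∎

#### Proof of Theorem 3(i)

By Lemma 4 and Theorem 1(ii), it suffices to show that $A\le CL^{-\alpha}$ and $B\ge1-CL^{-\alpha}$. Constants depend only on $\alpha$, and $J$ is fixed at the end.

**Densities.** Fix $h\in\mathcal C_{\rm con}$ and $a$. By reflection, assume $q=\bar\Phi(a)\le\frac12$. Let $u(\xi)$ be the quantile of the point with tail coordinate $\xi$. Each set $I_s=\{\xi:u(\xi)\le s\}$ is an interval of length $s$ containing $q$. In particular, $u(\xi)\ge|\xi-q|$.

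The coordinates $\xi_w$ and $\xi_l$ have densities $\omega_w(u(\xi))$ and $\omega_l(u(\xi))$, where

$$
\omega_w(u)=K(1-u)^{K-1},\qquad
\omega_l(u)=\frac1Z\sum_{n=0}^{L-1}\binom{n+\alpha}n(1-u)^n=\frac{\chi(u)}{Z\,u^{1+\alpha}} .
$$

Here $Z\asymp L^\alpha$ normalizes the law of $M$. By the standard identity for negative binomial sums, $\chi$ is the distribution function of $\mathrm{Beta}(1+\alpha,L)$, so it is increasing and at most $1$. Evaluating the sum at $q_1=e^{-4}/L$ shows that $\chi(q_1)\ge c$. Both $\omega_w$ and $\omega_l$ are nonincreasing, and

$$
\omega_w(u),\ \omega_l(u)\le CL^{-\alpha}u^{-1-\alpha},\qquad\omega_l(u)\le L.\tag{13}
$$

**Choice of constants.** Since $\alpha<\alpha_*$,

$$
\int_1^\infty\frac{\log s}{s^{1+\alpha}}\,ds+\int_0^1\frac{\log(1-s)}{s^{1+\alpha}}\,ds=\frac1{\alpha^2}-\sum_{n\geq1}\frac1{n(n-\alpha)}=-\frac{\Lambda(\alpha)}\alpha>0 .
$$

So we can choose $\epsilon\in(0,\frac12)$ and $S>1$ with

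$$
\Theta:=(1-\epsilon)\int_1^S\frac{\log s}{s^{1+\alpha}}\,ds+\int_0^1\frac{\log(1-s)}{s^{1+\alpha}}\,ds>0 .
$$

Choose $\xi_0\le\frac14$ such that $-\xi g'(\xi)\ge2(1-\epsilon)$ on $(0,\xi_0]$, and put $q_0=\xi_0/S$. Let $K$ be large enough that $1/L\le q_0$.

**Case 1: $q\ge q_0$.** The integral $\int_0^1|\xi-q|^{-1-\alpha}|g(\xi)-g(q)|\,d\xi$ is bounded uniformly over $q\in[q_0,\frac12]$, because $g$ is smooth and integrable and $\alpha<1$. By (13), both $\mathbb Eg(\xi_w)$ and $\mathbb Eg(\xi_l)$ are within $CL^{-\alpha}$ of $g(q)$. Thus $|v|\le CL^{-\alpha}$.

For the remaining cases, let $\tilde g=g$ on $(0,\frac12]$ and $\tilde g=0$ beyond. Then $0\le-\tilde g'(\xi)\le2/\xi$. When $q<q_0$, every $\xi>\frac12$ has $u(\xi)\ge\frac14$. So (13) gives

$$
v\ge\mathbb E\tilde g(\xi_w)-\mathbb E\tilde g(\xi_l)-CL^{-\alpha}.\tag{14}
$$

Also, $\xi_w\le q+U_1$ and $\mathbb EU_1\le1/K$. Hence, for every $q'\ge q$,

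$$
\mathbb E\tilde g(\xi_w)\ge\tilde g(q')-\frac2{Kq'}.\tag{15}
$$

**Case 2: $q\le q_1$.** If $J\ge2e^4$, then (15) with $q'=q_1$ gives

$$
\mathbb E\tilde g(\xi_w)\ge\tilde g(q_1)-1\ge\tilde g(1/L)+3.
$$

Since $\xi_l$ has density at most $L$,

$$
\mathbb E\tilde g(\xi_l)\le L\int_0^{1/L}\tilde g\le\tilde g(1/L)+2 .
$$

Thus $v\ge1-CL^{-\alpha}$. Letting $q\to0$ and using Lemma 1 proves the bound on $B$.

**Case 3: $q_1<q<q_0$.** The density $\omega_l(u(\xi))$ is a nonnegative mixture of the indicators of the intervals $I_s$. Among intervals of length $s$ in $(0,1)$ that contain $q$, the leftmost maximizes the integral of the nonincreasing function $\tilde g$. The leftmost intervals are exactly those of the cliff ranking. Therefore

$$
\begin{aligned}
\tilde g(q)-\mathbb E\tilde g(\xi_l)&\ge\int_0^1\omega_l(u)\big[\tilde g(q)-\tilde g(\xi_q(u))\big]du\\
&\ge2\int_0^q\omega_l(u)\log\Big(1-\frac uq\Big)du+2(1-\epsilon)\int_q^{Sq}\omega_l(u)\log\frac uq\,du\\
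&\ge\frac{2\Theta\,\chi(q)}{Zq^\alpha}\ \ge\ c\,(Lq)^{-\alpha}.
\end{aligned}
$$

The third inequality uses $\chi(u)\le\chi(q)$ where the logarithm is negative, and $\chi(u)\ge\chi(q)$ where it is positive.

Since $Lq\ge e^{-4}$, we have $2/(Kq)\le(2e^4/J)(Lq)^{-\alpha}$. For $J$ large enough, (15) with $q'=q$ therefore gives $\mathbb E\tilde g(\xi_w)\ge\mathbb E\tilde g(\xi_l)$. By (14), $v\ge-CL^{-\alpha}$.

The three cases together prove $A\le CL^{-\alpha}$. Letting $\alpha\to\alpha_*$ in parts (i) and (ii) gives the displayed scaling law. ∎

#### Proof of Proposition 2

The best–worst rule has $B=0$, so its level is $1$. For the best–random rule, $z_w^2\ge\min_nz_n^2$, with equality for the quadratic reward at $a=0$. So $A$ is as in Theorem 2(ii), and Lemma 4 and Theorem 1 apply.

For the runner-up rule, $B\le2$, and (11) reads

$$
A\ge\int_0^1b_1'(u)\big[g(q)-g(\xi_q(u))\big]du.
$$

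Take $q=s/K$ with $s$ fixed, and substitute $u=y/K$. We have $b_1'(y/K)/K=(1-y)(1-y/K)^{K-2}$. The range $u>\frac12$ is exponentially negligible. On the rest, Lemma 3 and dominated convergence give

$$
\liminf_{K\to\infty}A\ge2\int_0^s(1-y)e^{-y}\log\Big(1-\frac ys\Big)dy+2\int_s^\infty(1-y)e^{-y}\log\frac ys\,dy .
$$

As $s\to\infty$, $s$ times the right side tends to $-2\int_0^\infty y(1-y)e^{-y}dy=2$. So the right side is positive for some $s$, and Theorem 1(i) applies. ∎

### C.3 Proofs of the Technical Lemmas

#### Proof of Lemma 1

Ranking by $a^\top z$ gives $v=B$ and $m=m_\infty a/\|a\|$, with $m_\infty>0$. Let $E$ be the event that this ranking differs from the true one, and let $X=\sum_{n\le K}(1+\|z_n\|^2)$. It suffices to show that $\mathbb E[X\mathbf 1_E]\le C/\|a\|$.

For $\mathcal C_{\rm con}$, the event $E$ requires $\max_n|z_n|\ge|a|$. So $\mathbf 1_E\le\max_n|z_n|/|a|$, and the bound follows.

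For $\mathcal C_{\rm rad}$, two candidates are ordered by the sign of $(z-z')^\top(2a-z-z')$. The direction of $z-z'$ is uniform and independent of $(X,z+z')$. Given the latter, this sign differs from that of $(z-z')^\top a$ with probability $1/\pi$ times the angle between $a$ and $2a-z-z'$. That angle is at most $C\|z+z'\|/\|a\|$. A union bound over pairs proves the estimate.

Finally, $v$ is bounded, so the estimate implies (2) for all large $\|a\|$. This gives the stability criterion. ∎

#### Proof of Lemma 2

The ranking depends only on $r=\|z-a\|$, and continuity in $a$ follows from dominated convergence. The function $2a^\top m-v=\mathbb E[r_l^2-r_w^2]$ is positive and continuous. So every rule is stable by Lemma 1.

Let $\delta=\|a\|$ and $\nu=(a-z)/r$. Given $r$, the unit vector $\nu$ has density proportional to $e^{r\,a^\top\nu}$ on the sphere. Let $\mu(s)$ be the derivative of $\log\int e^{s\nu_1}d\nu$. Then $\mu(0)=0$ and $\mu'>0$, and

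$$
\mathbb E[a^\top z\mid r]=\delta^2-\delta r\mu(\delta r),\qquad
\mathbb E[\|z\|^2\mid r]=\delta^2+r^2-2\delta r\mu(\delta r).
$$

The first expression is strictly decreasing in $r$ when $\delta>0$. Hence $a^\top m(a)>0$.

Let $F(r,\delta)$ be the distribution function of $\|z-a\|$, and let $r=r(u,\delta)$ be its quantile function. Since $\partial_\delta\|z-a\|=\nu^\top a/\delta$, we have $\partial_\delta F=-\mu(\delta r)\,\partial_rF$. Writing $r_u=\partial_ur>0$ and evaluating $\mu,\mu'$ at $\delta r$, we get

$$
\partial_\delta r=\mu,\qquad\partial_\delta r_u=\delta\mu'\,r_u .
$$

Set $H_\delta(u)=\delta^2+r^2-2\delta r\mu$, which agrees with $H_0$ at $\delta=0$. Then

$$
H_\delta'(u)=2(r-\delta\mu-\delta^2r\mu')\,r_u\le2(r-\delta\mu)\,r_u .
$$

The right side is nonincreasing in $\delta$, because

$$
\partial_\delta\big[(r-\delta\mu)r_u\big]=-\delta\mu'(r+\delta\mu)r_u+\delta\mu'(r-\delta\mu)r_u=-2\delta^2\mu\mu'r_u\le0 .
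$$

At $\delta=0$ it equals $H_0'(u)$. Thus $H_\delta'\le H_0'$ on $(0,1)$. Since $U_i\le U_j$,

$$
v(a)=\mathbb E[H_\delta(U_i)-H_\delta(U_j)]\ge\mathbb E[H_0(U_i)-H_0(U_j)]=v(0).\qquad∎
$$

#### Proof of Lemma 3

The symmetry of $g$ is immediate. For $u=\bar\Phi(z)$ with $z>0$,

$$
-ug'(u)=\frac{2z\bar\Phi(z)}{\varphi(z)}=2\int_0^\infty e^{-s-s^2/(2z^2)}ds,
$$

which increases from $0$ to $2$ in $z$.

For $y=H_0(u)$, the quantity $uH_0'(u)$ is the ratio of the $\chi_k^2$ distribution function to its density at $y$. It equals $y\int_0^1s^{k/2-1}e^{y(1-s)/2}ds$. This is increasing in $y$ and asymptotic to $2y/k$ as $y\to0$. In that limit $u\sim(y/2)^{k/2}/\Gamma(1+k/2)$, which gives the stated asymptotic. ∎

#### Proof of Lemma 4

**Best–random rule.** We use $\kappa=2$. Let $[z_-(s),z_+(s)]\ni a$ be the interval of points with quantile at most $s$. Relative to $\varphi$, the density of $z_w$ is the mixture of the indicators of these intervals with weight $K(K-1)(1-s)^{K-2}\,ds$. Since $(az+1-z^2)\varphi(z)$ is the derivative of $(z-a)\varphi(z)$,

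$$
am-v=\int_0^1K(K-1)(1-s)^{K-2}\big[(z_+-a)\varphi(z_+)+(a-z_-)\varphi(z_-)\big]ds .
$$

The bracket is nonnegative, with infinite endpoints contributing zero. Suppose $|a|\le R$ and $s\le\bar\Phi(R)/2$. Then the interval has length at least $s$ and lies in $[-R',R']$, where $\bar\Phi(R')=\bar\Phi(R)/2$. So the bracket is at least $s\varphi(R')$, and Lemma 1 gives stability.

**Power rule.** We use $\kappa=1$, and all constants are absolute. Assume $a\ge0$ by reflection. Set

$$
q=\bar\Phi(a),\qquad\zeta=\varphi(a)/q\in[a,a+1],\qquad\ell=\zeta^{-1}\min\{1,(Kq)^{-1}\},
$$

$$
F(r)=\mathbb P(|z-a|\le r),\qquad D(n)=\int_0^\infty2r\,(1-F(r))^n\,dr\quad(n>0).
$$

The rejected response is one of the first $L$ candidates, so $\mathbb E(z_l-a)^2\ge D(L)$.

Let $N$ be the number of candidates above $a$. Let $R_+$ and $R_-$ be the distances from $a$ to the nearest candidates above and below it, set to zero if there is none. The chosen response is one of these two, so $\mathbb E(z_w-a)^2\le\mathbb ER_+^2+\mathbb ER_-^2$.

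The normal hazard rate is increasing. So, given $N\ge1$, the distance $R_+$ is dominated by an exponential variable of rate $N\zeta$. Moreover,

$$
\mathbb E[N^{-2};N\ge1]\le\mathbb E\frac6{(N+1)(N+2)}\le\frac6{(Kq)^2}.
$$

The left side is also at most $1$. Hence $\mathbb ER_+^2\le12\ell^2$.

On the other side,

$$
\mathbb P(z<a-r\mid z<a)\le\min\{1-F(r)/2,\ 2(1-F(r))\}\le(1-F(r))^{1/3}.
$$

For the last step, use the first entry of the minimum when $F\le2/3$ and the second otherwise. Thus $\mathbb E[R_-^2\mid N]\le D(K/12)$ when $N\le3K/4$. In all cases, $\mathbb E[R_-^2\mid N]\le2(1+a^2)$. The fourth central moment of $N$ gives $\mathbb P(N>3K/4)\le Cq/K^2$. Since $q(1+a)^4\le C$ and $\ell\ge1/(K(1+a))$, we obtain

$$
\mathbb E(z_w-a)^2\le D(K/12)+C\ell^2.\tag{16}
$$

Let $J>52$, and define $r_1<r_2$ by $F(r_1)=24/K$ and $F(r_2)=1/(2L)$. The difference $(1-F)^L-(1-F)^{K/12}$ is nonnegative everywhere and at least $\frac12-e^{-2}>\frac13$ on $[r_1,r_2]$. So

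$$
D(L)-D(K/12)\ge(r_2-r_1)^2/3.
$$

Since $\varphi(a-r)-\varphi(a)=\int_{a-r}^az\varphi(z)\,dz\le aF(r)$, we also have

$$
F'(r)\le2\varphi(a)+aF(r)\le\big(2/K+F(r)\big)/\ell .
$$

Integrating this inequality gives $r_2-r_1\ge\ell\log(J/52)$. With (16), it follows for large $J$ that

$$
2am-v=\mathbb E(z_l-a)^2-\mathbb E(z_w-a)^2\ge\ell^2.
$$

The right side does not depend on $h$ and has a positive lower bound on bounded sets of $a$. Lemma 1 gives stability. ∎
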